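# On the learnability of abstaining classifiers in the bounded-improvement model

Claude

*Autonomous unpublished manuscript*

**Abstract** In the bounded-improvement model, an abstaining classifier must keep its cost per classified instance within a limit while abstaining as rarely as possible. We determine when such a classifier can be learned if the limit is the cost of the best member of a given class, with no tolerance. A learner that meets this limit with probability tending to one and with vanishing abstention, under every distribution, exists if and only if the class cannot produce uncountable star sets endlessly. For noise-free labels we give a complete classification: the abstention needed to avoid all errors decays exponentially, decays as $1/n$, decays arbitrarily slowly, or cannot be made to vanish. In the last case, the best error attainable with vanishing abstention lies asymptotically between $1/(en)$ and $1/n$ for every universal Glivenko–Cantelli class, regardless of dimension, and decays arbitrarily slowly for all other classes. The nested classifiers of ROC analysis are learnable in this model. Linear classifiers in the plane are not.

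**Keywords** Abstaining classifiers · Bounded-improvement model · Reliable learning · Universal learning rates · Star sets

## 1 Introduction

A classifier that may pass difficult instances to an expert can be held to a stricter standard on the instances it keeps (Chow 1970). Pietraszek (2007) formalized this trade in two bounded models. The *bounded-abstention model* limits the abstention rate and minimizes the cost per classified instance. The *bounded-improvement model* limits the cost and minimizes the abstention rate. For a given ROC curve, he showed that the two problems are inverses of each other and solved both. Whether the solution remains good on new data was examined experimentally.

This question is most pressing in the bounded-improvement model, where the limit is a promise. Suppose that a provider of alert filtering guarantees that its automatic decisions cost no more than those of the best rule in an agreed class. If some rule is perfect, the guarantee allows no errors at all. A learned rule usually exceeds such a limit by its estimation error. The provider would like to remove this excess by sending some alerts to an analyst, and would like the analyst's share to vanish as data accumulate. We ask for which classes this is possible.

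Two extreme cases are understood for noise-free labels. If errors must be excluded with certainty, the learner has to abstain wherever two rules consistent with the data disagree. Its abstention then vanishes uniformly over distributions exactly when the *star number* of the class is finite (El-Yaniv and Wiener 2010; Hanneke and Yang 2015; Hanneke 2016). If abstention is forbidden, but convergence may depend on the distribution, errors can be eliminated exactly when the class has no infinite Littlestone tree (Bousquet et al. 2021). Intervals on the line fail both conditions, and yet the provider's goal can be met for them.

We make three contributions. First, we assign to every class a *level* from 0 to 3 and prove that it determines the abstention needed for error-free learning. The central result is the boundary between levels 2 and 3, at which learning becomes impossible. Second, we determine the optimal error rate with vanishing abstention for every class of level 3. Third, we show that the same boundary governs arbitrary noisy distributions and unequal costs.

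Section 2 fixes the notation and Sect. 3 states the results. Section 4 constructs the error-free learner, and Sect. 5 proves the lower bounds. Section 6 compares the two bounded models and treats noise. Examples, related work and conclusions follow in Sects. 7–9.

## 2 Background and notation

Instances lie in a Polish space $X$, and examples in $Z=X\times\{+,-\}$. For $z=(x,y)$ we write $\bar z=(x,-y)$. We fix a nonempty class $H=\{h_\theta:\theta\in\Theta\}$ of binary classifiers. As usual, $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel.

An *abstaining classifier* $\mathcal A$ is a possibly randomized map from $X$ to $\{+,-,?\}$. The cost $\ell(a,y)$ is $c_{12}$ for a false negative, $c_{21}$ for a false positive, and zero otherwise. After scaling, $c_{12},c_{21}\in(0,1]$. For a distribution $P$ on $Z$, put
$$
k(\mathcal A)=\Pr(\mathcal A(x)=?),\qquad \mathrm{er}_P(\mathcal A)=\Pr(\mathcal A(x)=-y),\qquad rc(\mathcal A)=\frac{\mathbb E\,\ell(\mathcal A(x),y)}{1-k(\mathcal A)},
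$$
with $rc=0$ when $k=1$. Let $rc^*=\inf_{h\in H}rc(h)$. We call $P$ *realizable* if $rc^*=0$.

A *learner* is a universally measurable, possibly randomized rule that builds $\mathcal A_n$ from $n$ independent examples drawn from $P$. We track
$$
k_n(P)=\mathbb E\,k(\mathcal A_n),\qquad \mathrm{er}_n(P)=\mathbb E\,\mathrm{er}_P(\mathcal A_n),\qquad \pi_n(P)=\Pr(\mathrm{er}_P(\mathcal A_n)>0).
$$
Adapting the terms of Rivest and Sloan (1988), we call the learner *reliable* if $\pi_n(P)\to0$ for every realizable $P$, and *useful* if $k_n(P)\to0$ for every realizable $P$. The positive constants $C,c$ may depend on $P$ and may change from line to line.

### 2.1 Families of samples

A *sample* is a finite sequence of examples, and $SW$ denotes concatenation. The set $\mathcal K^0$ of samples consistent with some $h\in H$ is analytic. A *family* is an analytic set $\mathcal K\subseteq\mathcal K^0$ that is *hereditary*: if $S\in\mathcal K$ and every entry of $S'$ occurs in $S$, then $S'\in\mathcal K$. In that case $\mathcal K_S=\{W:SW\in\mathcal K\}$ is also a family.

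We say that $P$ *fits* $\mathcal K$ if $P^m(\mathcal K)=1$ for all $m$. Every realizable $P$ fits $\mathcal K^0$, because $P^m(\mathcal K^0)\ge(1-\mathrm{er}_P(h))^m$ for all $h\in H$.

**Lemma 1** *If $P$ does not fit a family $\mathcal K$, then $P^n(\mathcal K)\le Ce^{-cn}$. In particular, if $P$ fits a finite union of families, it fits one of them.*

*Proof* Take $m\ge1$ with $q=P^m(\mathcal K)<1$. Splitting the sample into blocks and using heredity gives $P^n(\mathcal K)\le q^{\lfloor n/m\rfloor}$. □

### 2.2 Results used from the literature

We need three facts from descriptive set theory. All spaces are Polish.

**(F1)** Analytic sets are universally measurable and admit universally measurable selections. They are closed under countable unions, countable intersections, Borel preimages and projections. If $A\subseteq U\times V$ is analytic, so is $\{(\nu,u,r):\nu(A_u)>r\}$, where $\nu$ ranges over distributions on $V$ (Kechris 1995).

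**(F2)** Let $D$ be a monotone operator on subsets of $U$ with $D(A)\subseteq A$. Suppose that $\{(v,u):u\in D(A_v)\}$ is analytic whenever $A\subseteq V\times U$ is analytic. Iterate $D$ from an analytic set, taking intersections at limit ordinals. Then the set reached at the first uncountable ordinal $\omega_1$ is analytic and is fixed by $D$ (Cenzer and Mauldin 1980; see Kechris 1995, Sect. 35.G).

**(F3)** Let $Q$ be an atomless distribution and let $Q^m(R_m)=1$ for all $m$. Then there is an uncountable Borel set all of whose $m$-tuples of distinct points lie in $R_m$, for all $m$ (Mycielski 1967).

The class $H$ is *universal Glivenko–Cantelli* (UGC) if, under every distribution on $X$, the empirical frequencies of the sets $\{h=+\}$ converge almost surely to their probabilities, uniformly over $H$. Classes of finite VC dimension are UGC.

**(G1)** If $H$ is UGC, empirical errors and costs converge uniformly over $H$ under every $P$ (apply the definition to the two class-conditional distributions). Moreover, the number $N_m$ of labelings that $H$ induces on $m$ independent instances satisfies $\mathbb E\log_2N_m=o(m)$ (Vapnik and Chervonenkis 1971).

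**(G2)** If $H$ is not UGC, there is an atomless $\mu$ such that $H$ shatters $\mu^m$-almost every $m$-tuple, for all $m$ (Talagrand 1987, 1996).

**(G3)** Call a sequence $h_1,h_2,\dots$ *$\sigma$-independent* if $x\mapsto(h_i(x))_i$ maps $X$ onto $\{+,-\}^{\mathbb N}$. For a countable class, the following are equivalent: it is UGC; it contains no $\sigma$-independent sequence; it has finite $L^1(\mu)$ bracketing numbers for every $\mu$ and every positive width (van Handel 2013, Theorem 1.3).

**Lemma 2** *Suppose $H$ contains no $\sigma$-independent sequence, which holds if $H$ is UGC. For every $\mu$ and $\delta\in(0,1)$, there are finitely many classifiers $g_i$ and Borel sets $B_i$ with $\mu(B_i)\ge1-\delta$, such that each $h\in H$ equals some $g_i$ almost everywhere on $B_i$.*

*Proof* Regard classifiers as indicators. By (G3), a countable $L^1(\mu)$-dense subclass is covered by finitely many brackets $[f_i^-,f_i^+]$ of width $\delta$. All classifiers in bracket $i$ agree on $B_i=\{f_i^+-f_i^-<1\}$, and $\mu(B_i)\ge1-\delta$ by Markov's inequality. Let $g_i$ be one of them. Every $h\in H$ is the $L^1$ limit of a sequence from a single bracket. □

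## 3 Star levels and main results

We study the bounded-improvement model with cost limit $rc^*$.

| | |
|---|---|
| **Given** | A class $H$, costs $c_{12},c_{21}$, and examples from an unknown $P$. |
| **Find** | Classifiers $\mathcal A_n$ with $\Pr(rc(\mathcal A_n)\le rc^*)\to1$ whose abstention rate vanishes as quickly as possible. |

A nonempty Borel set $E\subseteq Z$ is a *star of $\mathcal K$ at $S$* if, for all $m\ge0$ and all distinct $z_0,\dots,z_m\in E$,
$$
S\,z_0z_1\cdots z_m\in\mathcal K\qquad\text{and}\qquad S\,\bar z_0z_1\cdots z_m\in\mathcal K .
$$
Thus no label in a star can be deduced from finitely many of the others. For a family $\mathcal K$, define

- $D_1\mathcal K$, the samples at which $\mathcal K$ has a star;
- $D_2\mathcal K$, the samples at which $\mathcal K$ has stars of every finite size;
- $D_3\mathcal K$, the samples at which $\mathcal K$ has an uncountable star.

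Then $D_3\mathcal K\subseteq D_2\mathcal K\subseteq D_1\mathcal K\subseteq\mathcal K$. A nonempty family is *$i$-endless* if $D_i\mathcal K=\mathcal K$. In such a family, reversing a label in a star always leads to another star of the same kind. The *level* of $H$ is the largest $i$ for which an $i$-endless family exists, and 0 if there is none.

**Theorem 1** *In the following statements, upper bounds hold for every realizable $P$ and lower bounds hold for some realizable $P$.*

- *Level 0: some learner has $\pi_n+k_n\le Ce^{-cn}$.*
- *Level 1: some learner has $\pi_n\le Ce^{-cn}$ and $k_n\le C/n$. Every reliable learner has $\limsup nk_n\ge1/13$.*
- *Level 2: some learner has $\pi_n\le Ce^{-cn}$ and $k_n\to0$. For any sequence $R(n)\to0$, every reliable learner has $k_n>R(n)$ infinitely often.*
- *Level 3: no learner is both reliable and useful.*

The statement for level 0 is essentially due to Bousquet et al. (2021) and is included for completeness. At level 3 errors are unavoidable, and the next theorem gives their rate.

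**Theorem 2** *(a) Let $H$ be UGC and of level 3. Some useful learner has $\sup_P\mathrm{er}_n(P)\le(1+o(1))/n$. Every useful learner has $\limsup n\,\mathrm{er}_n(P)\ge1/e$ for some realizable $P$.*

*(b) If $H$ is not UGC, it has level 3. For every useful learner and every $R(n)\to0$, some realizable $P$ has $\mathrm{er}_n(P)\ge R(n)$ infinitely often.*

**Theorem 3** *There is a learner such that $\Pr(rc(\mathcal A_n)\le rc^*)\to1$ and $k_n(P)\to0$ for every distribution $P$, realizable or not, if and only if $H$ has level at most 2.*

**Table 1** The four levels. The examples are verified in Sect. 7

| Level | Abstention needed for zero error | Examples |
|---|---|---|
| 0 | exponentially small | finite classes |
| 1 | $1/n$ | thresholds, unions of $d$ intervals |
| 2 | vanishes arbitrarily slowly | all classifiers on $\mathbb N$ |
| 3 | cannot vanish | half-planes |

## 4 Error-free abstaining classifier

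Our learner assigns an ordinal rank to its sample and rules out every label that would lower this rank. We first construct the rank and then analyze the learner.

### 4.1 The rank of a sample

For a family $\mathcal K$ and a distribution $Q$, define the set of *reversible* examples
$$
F(\mathcal K,Q)=\{z:\ Q\text{ fits }\mathcal K_{\bar z}\}.
$$
It is analytic by (F1). No amount of data from $Q$ excludes the opposite label of a reversible example.

**Lemma 3** *For a family $\mathcal K$ and a sample $S$, the following are equivalent:*

*(i) $S\in D_3\mathcal K$;*

*(ii) some $Q$ satisfies $Q(F(\mathcal K_S,Q))>0$;*

*(iii) some $Q$ satisfies $Q^{m+1}\{(z_0,\dots,z_m):S\bar z_0z_1\cdots z_m\in\mathcal K\}=1$ for all $m$.*

*Proof* For (i)⇒(ii), take an atomless $Q$ on the uncountable star. Every point of the star is then reversible.

For (ii)⇒(iii), condition $Q$ on a Borel subset of $F(\mathcal K_S,Q)$ of positive measure. By absolute continuity, the new distribution fits every family that $Q$ fits. Fubini's theorem gives (iii).

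For (iii)⇒(i), note that $Q$ is atomless, since no consistent sample contains both $z$ and $\bar z$. By (F3), some uncountable Borel set satisfies $S\bar z_0z_1\cdots z_m\in\mathcal K$ for all its tuples of distinct points. The unreversed samples also lie in $\mathcal K$: reverse one additional point and delete it by heredity. □

Fix $i\in\{1,2,3\}$. Starting from $\mathcal K^0$, put $\mathcal K^{\alpha+1}=D_i\mathcal K^\alpha$ and take intersections at limit ordinals.

**Lemma 4** *Every $\mathcal K^\alpha$ with $\alpha\le\omega_1$ is a family. If the level of $H$ is at least $i$, then $\mathcal K^{\omega_1}$ is $i$-endless. Otherwise $\mathcal K^\alpha$ is empty for some countable $\alpha$.*

*Proof* Extend $D_i$ to an arbitrary set $A$ of samples by keeping those $S\in A$ that satisfy the defining condition. For $i=1,2$ we use finite stars, and for $i=3$ we use condition (iii) with outer measure. These operators are monotone, and by (F1) they satisfy the hypothesis of (F2). They preserve heredity, because a star at $S$ is a star at every subsample of $S$. Hence all the stated sets are families, and $D_i$ fixes $\mathcal K^{\omega_1}$.

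By monotonicity, $\mathcal K^{\omega_1}$ contains every $i$-endless family. It is therefore nonempty exactly when the level is at least $i$. If it is empty, the empty sample is removed at a countable stage, and that stage is empty by heredity. □

If the level is below $i$, each consistent sample $S$ thus has a *rank*, the unique $\alpha$ with $S\in\mathcal K^\alpha\setminus\mathcal K^{\alpha+1}$.

### 4.2 The learner and its analysis

**Algorithm 1** Error-free classifier for a class of level below $i$

```
Input: sample S, instance x
if S is inconsistent with H then return "?"
L ← {y : S(x,y) is consistent with H and has the same rank as S}
if L contains exactly one label then return that label
else return "?"
```

The rule is a countable Boolean combination of analytic conditions, so it is universally measurable.

*Proof of the upper bounds in Theorem 1* Use Algorithm 1 with $i$ equal to the level plus one, and let $P$ be realizable. Fitting is preserved under countable intersections, and some countable stage is empty. There is therefore a largest $\alpha$ such that $P$ fits $\mathcal K^\alpha$. Write $\mathcal K=\mathcal K^\alpha$.

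By Lemma 1, the training sample $S_n$ has rank $\alpha$ with probability at least $1-Ce^{-cn}$. Almost surely, $S_nz\in\mathcal K$ for $P$-almost every $z$. When the rank is $\alpha$, the true label thus belongs to $L$ almost everywhere. It follows that
$$
\pi_n\le Ce^{-cn},\qquad k_n\le\Pr(S_n\bar z\in\mathcal K)+Ce^{-cn},\tag{1}
$$
where $z\sim P$ is independent of $S_n$. It remains to bound the probability in (1).

*Level 0.* If both $S_nz$ and $S_n\bar z$ lie in $\mathcal K$, then $S_n\in D_1\mathcal K$. This has exponentially small probability.

*Level 1.* Let $\mathcal L_s$ be the family of samples at which $\mathcal K$ has a star of size $s$. Since $P$ does not fit $D_2\mathcal K=\bigcap_s\mathcal L_s$, it does not fit some $\mathcal L_s$. With probability at least $1-Ce^{-cn}$, the first $\lfloor n/2\rfloor$ examples form a sample $S'\notin\mathcal L_s$.

Consider the remaining positions of $S_nz$ at which reversing the label keeps the whole sample in $\mathcal K$. The examples at these positions are distinct and, if there are any, form a star at $S'$. There are therefore fewer than $s$ of them. By exchangeability, the probability in (1) is at most $2s/n+Ce^{-cn}$.

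*Level 2.* By Lemma 1 and dominated convergence, the probability in (1) tends to $P(F(\mathcal K,P))$. Suppose this is positive, and let $Q$ be $P$ conditioned on $F(\mathcal K,P)$. For all $n$ and $m$, we have $S\bar z_0z_1\cdots z_m\in\mathcal K$ almost surely under $P^n\times Q^{m+1}$. By Fubini's theorem and Lemma 3(iii), $P^n$-almost every $S$ lies in $D_3\mathcal K$. Thus $P$ fits $\mathcal K^{\alpha+1}$, contrary to the choice of $\alpha$. □

## 5 Lower bounds

Fix a learner and equip distributions with the total variation distance, which is a complete metric. The realizable distributions form a closed set, as do the distributions that fit a given family.

For fixed $n$, the functions $k_n$ and $\mathrm{er}_n$ are continuous. The function $\pi_n$ is lower semicontinuous: if $P'$ is within $\varepsilon$ of $P$, then $\pi_n(P')\ge\Pr_P(\mathrm{er}_P(\mathcal A_n)>\varepsilon)-n\varepsilon$. We can therefore use Baire's theorem to find one distribution that is hard at infinitely many sample sizes.

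### 5.1 Finite stars

*Proof of the lower bounds for levels 1 and 2* Let $\mathcal K$ be $i$-endless. For $i=1$ put $R(n)=1/(13n)$, and for $i=2$ let $R$ be the given sequence. Let $\mathcal P$ be the closure of the finitely supported distributions whose support is a sample in $\mathcal K$. This is a nonempty complete space of realizable distributions. The sets
$$
O_N=\{P\in\mathcal P:\ k_n(P)>R(n)\text{ or }\pi_n(P)>1/13\text{ for some }n\ge N\}
$$
are open in $\mathcal P$. If they are dense, some $P$ lies in all of them. For a reliable learner, this $P$ has $k_n(P)>R(n)$ infinitely often. To prove density, take $P$ with finite support $S\in\mathcal K$.

For $i=1$, take a star $\{(x,y)\}$ at $S$ and $n\ge\max(N,2)$. Let $P^\pm=(1-1/n)P+\delta_{(x,\pm)}/n$. Under training from $P$, one of three events has probability at least $1/3$: the classifier always abstains at $x$, it outputs $+$ there with positive probability, or it outputs $-$ there with positive probability. Since $(P^\pm)^n\ge P^n/4$, one of $P^\pm$ has $nk_n\ge1/12$ or $\pi_n\ge1/12$. Both lie in $\mathcal P$, within $1/n$ of $P$.

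For $i=2$, fix a small $\delta>0$ and take $n\ge N$ with $R(n)\le\delta/2$. Let $E$ be a star at $S$ of size $8n$, and put $P'=(1-\delta)P+\delta\,\mathrm{Unif}(E)$. If $k_n(P')>\delta/2$, then $P'\in O_N$. Otherwise some $(x,y)\in E$ and some label $a$ satisfy $\Pr_{P'}(\mathcal A_n(x)=a)\ge1/4$. If $a\ne y$, then $\pi_n(P')\ge1/4$. If $a=y$, reverse this one example in $P'$. The result lies in $\mathcal P$, is within $1/(8n)$ of $P'$, and so has $\pi_n\ge1/8$. All these distributions are within $\delta$ of $P$. □

In the rest of this section the learner is useful. If $\mathrm{er}_n(P)$ fails to vanish for some realizable $P$, then the learner is not reliable and the lower bounds of Theorem 2 hold trivially. We may therefore assume that
$$
k_n(P)+\mathrm{er}_n(P)\to0\quad\text{for every realizable }P.\tag{2}
$$

### 5.2 Uncountable stars

Let $H$ be UGC and of level 3, and let $\mathcal K=\mathcal K^{\omega_1}$ be obtained from $D_3$. Let $\mathcal P$ be the set of distributions that fit $\mathcal K$. It is closed, and it is nonempty by Lemma 3. Its members are realizable by (G1).

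The idea is to wait until the learner classifies most of a star, and then to hide an atom with the opposite label inside it. The difficulty is in repeating this step. The definition supplies a new star compatible with any *finite* sample, whereas we need one compatible with the *entire* distribution built so far. The next two lemmas bridge this gap.

**Lemma 5** *If $S\in\mathcal K$ and $x\in X$, then $S(x,y)\in\mathcal K$ for some label $y$.*

*Proof* We prove this for every $\mathcal K^\alpha$ by induction. It is clear for $\alpha=0$. At a limit ordinal, one of the two labels works at cofinally many earlier stages, and hence at all of them.

Suppose it holds for $\mathcal L=\mathcal K^\alpha$, and let $S\in D_3\mathcal L$. Take $Q$ with $Q(F(\mathcal L_S,Q))>0$. For $z\in F(\mathcal L_S,Q)$, the distribution $Q$ fits
$$
\mathcal L_{S\bar z}=\mathcal L_{S(x,+)\bar z}\cup\mathcal L_{S(x,-)\bar z}.
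$$
By Lemma 1 it fits one of the two families on the right. Hence $Q(F(\mathcal L_{S(x,y)},Q))>0$ for some $y$, and Lemma 3 gives $S(x,y)\in D_3\mathcal L$. □

**Lemma 6** *The distributions $P'\in\mathcal P$ with $P'(F(\mathcal K,P'))>0$ are dense in $\mathcal P$.*

*Proof* Let $P\in\mathcal P$ have instance marginal $\mu$, and let $\delta\in(0,1)$.

In the first step we construct finitely many candidates near $P$. By (G1), a large sample from $P$ provides an $S\in\mathcal K$ such that every $h$ consistent with $S$ has $\mathrm{er}_P(h)\le\delta$. Since $S\in D_3\mathcal K$, some $Q$ gives positive measure to $F_0=F(\mathcal K_S,Q)$.

Take $(B_i,g_i)$ from Lemma 2, and let $P_i$ be the law of $(x,g_i(x))$ for $x\sim\mu(\cdot\mid B_i)$. Keep only the indices for which some $h$ consistent with $S$ has $\mathrm{er}_{P_i}(h)=0$, and number them $1,\dots,I$. Every $h$ consistent with $S$ has such an index. For such a pair $h,i$, both $P$ and $P_i$ are within $\delta$ of the law of $(x,h(x))$ with $x\sim\mu$. The candidates
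$$
P_i'=(1-\delta)P_i+\delta Q
$$
are therefore within $3\delta$ of $P$.

In the second step we show that every $z\in F_0$ is reversible for some candidate. Fix $z$ and put $q_i(m)=(Q^m\times P_i^m)(\mathcal K_{\bar z})$. We claim that
$$
\sum_{i\le I}q_i(m)\ge1\quad\text{for all }m.\tag{3}
$$
For $M\ge m$, draw independently $W\sim Q^m$ and $V_i\sim P_i^M$ for $i\le I$. Let $\varepsilon_M$ be the supremum, over $i$ and $h\in H$, of the absolute difference between the empirical error on $V_i$ and $\mathrm{er}_{P_i}(h)$. By (G1), $\mathbb E\varepsilon_M\to0$. Let $Y_i$ be the fraction of subsamples $V$, formed from $m$ positions of $V_i$, for which $\bar zWV\in\mathcal K$. Then $\mathbb EY_i=q_i(m)$.

Almost surely, $S\bar zW\in\mathcal K$. By Lemma 5, this sample extends within $\mathcal K$ to some labeling of all the instances in $V_1,\dots,V_I$. Let $h\in H$ be consistent with the extension. As $h$ is consistent with $S$, it has $\mathrm{er}_{P_i}(h)=0$ for some $i$, and so it disagrees with at most a fraction $\varepsilon_M$ of $V_i$. By heredity, every subsample avoiding these disagreements is counted in $Y_i$. Thus $\sum_iY_i\ge1-m\varepsilon_M$. Taking expectations and letting $M\to\infty$ proves (3).

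Each $q_i(m)$ is nonincreasing in $m$, so some $i$ has $q_i(m)\ge1/I$ for all $m$. A sample of size $m$ from $P_i'$ can be generated as a subsample of one from $Q^m\times P_i^m$. Hence $(P_i')^m(\mathcal K_{\bar z})\ge1/I$ for all $m$, and $P_i'$ fits $\mathcal K_{\bar z}$ by Lemma 1.

We have shown that $F_0\subseteq\bigcup_iF(\mathcal K,P_i')$. For some $i$, the set $F(\mathcal K,P_i')$ thus has positive $Q$-measure, and hence positive $P_i'$-measure. By heredity, this $P_i'$ fits $\mathcal K$. □

*Proof of the level 3 lower bounds for UGC classes* Consider the open sets
$$
O_N=\{P\in\mathcal P:\ \min(n\,\mathrm{er}_n(P),\pi_n(P))>1/e-1/N\text{ for some }n\ge N\}.
$$
Take $P'$ as in Lemma 6. By (2) and averaging over $F(\mathcal K,P')$, there are points $z_n=(x_n,y_n)$ in this set with $\Pr_{P'}(\mathcal A_n(x_n)=y_n)\to1$. The distribution
$$
P_n''=(1-1/n)P'+\delta_{\bar z_n}/n
$$
fits $\mathcal K$, because $z_n$ is reversible. Since $(P_n'')^n\ge(1-1/n)^n(P')^n$, the classifier trained on $P_n''$ errs on the new atom with probability at least $1/e-o(1)$. Both $n\,\mathrm{er}_n(P_n'')$ and $\pi_n(P_n'')$ are at least this probability.

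As $P_n''\to P'$, each $O_N$ is dense. Any $P\in\bigcap_NO_N$ has $\limsup n\,\mathrm{er}_n(P)\ge1/e$ and $\limsup\pi_n(P)\ge1/e$. □

### 5.3 Classes that are not Glivenko–Cantelli

**Lemma 7** *If $H$ is not UGC, there is a distribution $Q$ such that, for all $m$ and $Q^m$-almost all $(z_1,\dots,z_m)$,*
$$
\inf\{\mathrm{er}_Q(h):\ h\in H\text{ is consistent with }\bar z_1\cdots\bar z_m\}=0 .
$$

*Proof* Suppose first that $H$ contains a $\sigma$-independent sequence $(h_i)$. Enumerate the finite unions of rational intervals in $[0,1]$ as $U_1,U_2,\dots$. By (F1), there is a universally measurable $\psi:[0,1]\to X$ such that $h_i(\psi(t))=+$ exactly when $t\in U_i$. Let $Q$ be the law of $(\psi(t),-)$ for uniform $t$. Any finite set of points is covered by sets $U_i$ of arbitrarily small length, which proves the claim.

Otherwise take $\mu$ from (G2), and let $P$ attach fair random labels to $\mu$. Then $P$ fits $\mathcal K^0$. Apply Lemma 2 with $\delta=1/2$, and let $H_i$ consist of the $h\in H$ that equal $g_i$ almost everywhere on $B_i$. This is a Borel condition on $\theta$, so the samples consistent with $H_i$ form a family. By Lemma 1, $P$ fits this family for some $i$.

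Let $Q$ be the law of $(x,g_i(x))$ for $x\sim\mu(\cdot\mid B_i)$. The law of $\bar z$ for $z\sim Q$ is absolutely continuous with respect to $P$, so it fits the same family. All members of $H_i$ have zero error under $Q$. □

*Proof of Theorem 2(b) and the remaining case of level 3* Choose increasing $n_j$ with $R(n_j)\le2^{-j-2}$, and put $M_j=jn_j$. Let $\omega=(z_{ji})$ consist of independent draws from the distribution $Q$ of Lemma 7, and define
$$
P_\omega=\frac12Q+\sum_{j\ge1}\frac{2^{-j-1}}{M_j}\sum_{i\le M_j}\delta_{\bar z_{ji}} .
$$
Applying Lemma 7 to longer and longer initial parts of the sum shows that $P_\omega$ is almost surely realizable.

Train on $P_\omega$. Let $u_j(\omega)$ be the probability that $\mathcal A_{n_j}(x)=y$ when $(x,y)$ is uniform among the $z_{ji}$ with $i\le M_j$. Let $v_j(\omega)$ be the same probability for $(x,y)\sim Q$. By (2), $\mathbb Ev_j\to1$.

By symmetry, $\mathbb Eu_j$ can be computed at the test point $z_{j1}$. Replacing $z_{j1}$ in $P_\omega$ by an independent copy changes the law of the training sample by at most $n_j/M_j$. It also makes the test point an independent draw from $Q$. Hence $\mathbb Eu_j\ge\mathbb Ev_j-1/j\to1$.

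Some realizable $P_\omega$ therefore has $u_j\ge1/2$ infinitely often. For these $j$,
$$
\mathrm{er}_{n_j}(P_\omega)\ge2^{-j-1}u_j\ge R(n_j),\qquad \pi_{n_j}(P_\omega)\ge u_j\ge1/2 .
$$
Thus no learner is both reliable and useful. By Sect. 4, the level of $H$ is 3. □

This completes the proof of Theorem 1.

## 6 Bounded models

### 6.1 Bounded-abstention model

A fixed abstention budget removes the obstacle of Sect. 5.2. We use this to prove the upper bound in Theorem 2(a). The construction is a variant of Hanneke's (2012) method of inferring a label from its effect on auxiliary unlabeled points.

Let $S$ be a sample of size $s$, and let $t_1,t_2,\dots$ be further independent instances. Call a label $y$ *$m$-neutral* at $x$ if the classifiers consistent with $S(x,y)$ induce the same labelings of $t_1,\dots,t_m$ as those consistent with $S$. The classifier $\mathcal B_m$ outputs the $m$-neutral label if there is exactly one, and abstains otherwise.

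**Lemma 8** *For realizable $P$ and fixed $m$, as $s\to\infty$,*
$$
\Pr(\mathrm{er}_P(\mathcal B_m)>0)\to0,\qquad \limsup\mathbb E\,k(\mathcal B_m)\le\frac{\mathbb E\log_2N_{m+1}}{m+1}.
$$

*Proof* Condition on $t_1,\dots,t_m$, and let $T$ range over their $2^m$ labeled versions. By Lemma 1, with probability tending to one, $S$ belongs only to those families $\mathcal K^0_T$ that $P$ fits. Almost surely, $Sz$ belongs to all of these for almost every $z$. The true label is then neutral almost everywhere.

It remains to bound the probability that both labels are neutral. Let $\Pi$ be the set of labelings of $(t_1,\dots,t_m,x)$ by classifiers consistent with $S$. Both labels are neutral exactly when $\Pi$ is invariant under reversing the last coordinate. A nonempty $\Pi$ can have this invariance in at most $\log_2|\Pi|$ coordinates. Exchangeability gives the bound. □

For a UGC class, this bound tends to zero with $m$. Under a given realizable $P$, every positive budget thus permits zero cost in the limit. For a class of finite VC dimension, Sauer's lemma lets us choose $m$ from the budget alone. Yet at level 3, no learner attains zero cost with vanishing abstention. In this sense the two bounded models cease to be inverses when they are learned from data.

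*Proof of the upper bound in Theorem 2(a)* For large $n$, put $s=\lfloor\sqrt n\rfloor$. Use $2s$ examples to build $\mathcal B_1,\dots,\mathcal B_s$, and keep the rest as a validation sample $V$. Let $J\in\{0,\dots,s\}$ be maximal such that none of $\mathcal B_1,\dots,\mathcal B_J$ errs on $V$. Output the first label produced by these $J$ classifiers, and abstain if there is none.

Let $\iota(z)$ be the least index of a classifier that errs on $z$, or $\infty$ if there is none. If the output errs on a test example $z$, then $\iota(z)\le J<\iota(v)$ for every $v\in V$. By exchangeability, $\mathrm{er}_n(P)\le1/(n-2s+1)$ for every $P$.

For realizable $P$ and fixed $m$, Lemma 8 gives $\Pr(J\ge m)\to1$. On this event the output abstains only where $\mathcal B_m$ does. Letting $m\to\infty$ and using (G1) shows that $k_n(P)\to0$. □

### 6.2 Bounded-improvement model with noisy labels

*Proof of Theorem 3* Necessity follows from Theorem 1. For sufficiency, let the level be at most 2. Then $H$ is UGC by Theorem 2(b). Define the *surplus*
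$$
\gamma(\mathcal A)=\mathbb E\big[(rc^*-\ell(\mathcal A(x),y))\,\mathbf 1\{\mathcal A(x)\ne?\}\big].
$$
It is linear under random mixing, and $rc(\mathcal A)\le rc^*$ exactly when $\gamma(\mathcal A)\ge0$. Fix a countable algebra generating the Borel sets of $X$. Let $\mathcal G_1,\mathcal G_2,\dots$ enumerate the deterministic abstaining classifiers whose three regions belong to it.

In the first step we define the learner. Split the data into three parts, each of size $n$ after renaming. Let $\widehat{rc}_1,\widehat{rc}_2$ be the empirical costs on the first two parts. Let $\hat h\in H$ minimize $\widehat{rc}_1$, and put
$$
\hat r=\widehat{rc}_1(\hat h),\qquad \delta=\sup_{h\in H}|\widehat{rc}_1(h)-\widehat{rc}_2(h)|+n^{-1/4},\qquad \tau=\frac{c_{12}c_{21}}{c_{12}+c_{21}} .
$$
Let $\hat\gamma_j$ be the empirical surplus of $\mathcal G_j$ on the first part, with $\hat r$ in place of $rc^*$. The learner applies the first of the following rules whose condition holds.

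1. If $\hat\gamma_j\ge2\delta+2\sqrt\delta$ for some $j\le n$, classify each instance by $\mathcal G_j$ with probability $\sqrt\delta$ and by $\hat h$ otherwise.
2. If $\hat r\ge\tau-\delta$, output $\hat h$.
3. Otherwise, label $m=\lfloor\delta^{-1/2}\rfloor$ instances of the third part by $\hat h$, and run Algorithm 1 on them.

By (G1), $\delta\to0$ in probability. By Jensen's inequality, $\mathbb E\sup_h|\widehat{rc}_1-rc|\le\mathbb E\sup_h|\widehat{rc}_1-\widehat{rc}_2|$. By the bounded differences inequality, both suprema are within $n^{-1/4}/2$ of their means with probability tending to one. This is the maximum discrepancy bound of Bartlett et al. (2002). Together with Hoeffding's inequality for the $\mathcal G_j$, it shows that with probability tending to one,
$$
|\hat r-rc^*|\le\delta,\qquad \gamma(\hat h)\ge-2\delta,\qquad \max_{j\le n}|\hat\gamma_j-\gamma(\mathcal G_j)|\le2\delta .\tag{4}
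$$

In the second step, suppose that some $\mathcal G_j$ has positive surplus. Then rule 1 applies with probability tending to one. By (4), its output has surplus at least $-2\delta+\sqrt\delta\cdot2\sqrt\delta=0$. Its abstention rate is at most $\sqrt\delta$.

In the third step, suppose that no $\mathcal G_j$ has positive surplus. On the event (4), rule 1 does not apply. By approximation, no measurable classifier has positive surplus. Put $\eta(x)=\Pr(y=+\mid x)$ and
$$
b(x)=\min\{c_{12}\eta(x),\,c_{21}(1-\eta(x))\}.
$$
The classifier that predicts the Bayes label on $\{b<rc^*\}$ and abstains elsewhere shows that $b\ge rc^*$ almost everywhere. Since $\mathbb Eb\le rc^*$, we have $b=rc^*$ almost everywhere. In particular, $rc^*\le\tau$.

If $rc^*=\tau$, both labels have conditional cost $\tau$ almost everywhere. On the event (4), rule 2 applies and its output has cost $rc^*$.

If $rc^*<\tau$, rule 3 applies with probability tending to one. Now $\eta$ takes at most two values, and the non-Bayes label has conditional cost at least $rc^*+\kappa$ for some $\kappa>0$. For the Bayes classifier $f$ and all $h\in H$,
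$$
rc(h)-rc^*\ge\kappa\Pr(h(x)\ne f(x)).
$$
The law of $(x,f(x))$ is therefore realizable, and on the event (4) we have $\Pr(\hat h\ne f)\le2\delta/\kappa$. Given the first two parts, all $m$ labels in rule 3 agree with $f$ except with probability $2\sqrt\delta/\kappa$.

The number $m$ tends to infinity in probability and is independent of the third part. By Theorem 1, the abstention vanishes and, with probability tending to one, the output agrees with $f$ almost everywhere it classifies. Since $b=rc^*$ almost everywhere, its cost is then at most $rc^*$. □

## 7 Examples

*Finite classes.* In a nonempty family, take a sample with the fewest consistent classifiers. A star at this sample would give a member with fewer. The level is therefore 0.

*Nested classes.* Pietraszek's condition (4) requires the positive regions of the classifiers to be nested. Two points of a star with the same label would give two classifiers that violate it. Stars thus have at most two points, and the level is at most 1. Thresholds on $\mathbb R$ have level exactly 1, because the samples consistent with an open interval of thresholds form a 1-endless family.

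*Unions of at most $d$ intervals.* Sorted consistent samples have at most $2d$ label changes. In a nonempty family, take $S$ with the most changes. A sufficiently large finite star $E$ at $S$ has three equally labeled points that are consecutive in $S\cup E$. Reversing the middle one gives a member with more changes than $S$, a contradiction. Since the class contains the thresholds, its level is 1. It does have an uncountable star at the empty sample, so a single such star is no obstacle.

*All classifiers on $\mathbb N$.* The family $\mathcal K^0$ is 2-endless and $Z$ is countable, so the level is 2.

*Smooth models.* Level 3 is reached as soon as the decision boundary can tilt.

**Theorem 4** *Let $X=\mathbb R^d$ with $d\ge2$. Suppose $H$ contains classifiers that, on an open part of a plane, are given by the sign of a $C^2$ function $s(\theta,x)$, with $\theta$ in an open subset of $\mathbb R^2$. If at some zero of $s$*
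$$
\det\begin{pmatrix}\nabla_xs^{\top}&0\\ \partial_x\nabla_\theta s&\nabla_\theta s\end{pmatrix}\ne0,\tag{5}
$$
*then $H$ has level 3.*

*Proof* Apply the implicit function theorem to the equations $s(\theta,x)=0$ and $\nabla_\theta s(\theta,x)=\lambda v$ in the unknowns $(x,\lambda)$. By (5), they have continuous solutions $x(\theta,v)$ and $\lambda(\theta,v)\ge\lambda_0>0$ for $\theta$ in a small open disc $U$ and $v$ in a closed arc of unit vectors. We may assume that the Hessian of $s$ in $\theta$ has norm at most $\Lambda$ on $U$ at all these points $x$.

Let $\mathcal K$ consist of the samples in the given part of the plane for which some $\theta\in U$ has $y\,s(\theta,x)>0$ at every entry. For $S\in\mathcal K$, these parameters form an open set. Choose in it a circle $\theta_v=\theta_1+\rho v$ with $\rho\Lambda<\lambda_0$, and put $x_v=x(\theta_v,v)$. For $w\ne v$, Taylor's formula gives
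$$
s(\theta_w,x_v)\le-\tfrac12\lambda_0\rho|w-v|^2+\tfrac12\Lambda\rho^2|w-v|^2<0 .
$$
For small $\varepsilon$, the parameters $\theta_w\pm\varepsilon w$ give either label to $x_w$. They remain strictly consistent with $S$ and keep any finitely many other points $x_v$ negative. The examples $(x_v,-)$ thus form an uncountable compact star at $S$, and $\mathcal K$ is 3-endless. □

The determinant (5) is known in harmonic analysis as rotational curvature. For $s=\theta_1x_1+\theta_2-x_2$ it equals 1. Linear classifiers in every dimension $d\ge2$ therefore fall under Theorem 2(a).

## 8 Related work

The bounded models are due to Pietraszek (2007). Franc et al. (2023) describe their optimal strategies for a known distribution. Shekhar et al. (2019) and Kalan et al. (2026) give finite-sample rates under an abstention constraint and under class-conditional error constraints, respectively. Bousquet and Zhivotovskiy (2021) obtain fast excess-risk rates when abstention costs slightly less than guessing. We ask instead when the excess can be removed altogether.

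Error-free learning goes back to Rivest and Sloan (1988) and Kivinen (1995). El-Yaniv and Wiener (2010) proved that, when errors are excluded with certainty, linear classifiers admit no distribution-free coverage guarantee. Theorems 2 and 4 show that the failure persists when coverage may converge at any distribution-dependent speed and an error of $o(1/n)$ is allowed. Gelbhart and El-Yaniv (2019) relate noisy selective classification to the disagreement coefficient.

Star sets come from Hanneke and Yang (2015), and the leave-one-out bound at level 1 follows Hanneke (2016). Our set of reversible examples plays the role of the disagreement core of Hanneke (2012). Arguments related to Lemma 8 appear in sequential prediction with abstention (Goel et al. 2023).

Bousquet et al. (2021) introduced the framework of universal rates and the use of ordinal ranks for prediction. Hanneke and Moran (2026) extended the framework to noisy labels. Hanneke et al. (2024) use trees of finite stars for active learning, and our 2-endless families are the analogue of those trees. To our knowledge, the condition on uncountable stars and the characterization it yields are new. Baire category arguments for impossibility results appear in Dembo and Peres (1994). Without abstention, the constant in the $1/n$ rate can grow with the dimension (Antos and Lugosi 1998), in contrast to Theorem 2(a).

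## 9 Summary and conclusions

We characterized the classes for which a vanishing amount of abstention removes the estimation error completely. The condition is the absence of an endless family of uncountable stars. It does not depend on the cost ratio or on the presence of noise, and it is incomparable with finite VC dimension. For realizable distributions, we also determined the optimal abstention rate when the condition holds and the optimal error rate when it fails.

The guarantees are asymptotic, and Algorithm 1 is not claimed to be computable. We treated two labels and the cost limit set by the best non-abstaining member of the class. Multi-class problems, and lower limits set by a class that itself abstains, are left open.

## References

Antos, A., & Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning*, 30, 31–56.

Bartlett, P. L., Boucheron, S., & Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48, 85–113.

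Bousquet, O., Hanneke, S., Moran, S., van Handel, R., & Yehudayoff, A. (2021). A theory of universal learning. In *Proceedings of STOC 2021*.

Bousquet, O., & Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference*, 10(4).

Cenzer, D., & Mauldin, R. D. (1980). Inductive definability: measure and category. *Advances in Mathematics*, 38, 55–90.

Chow, C. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16(1), 41–46.

Dembo, A., & Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 106–117.

El-Yaniv, R., & Wiener, Y. (2010). On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11, 1605–1641.

Franc, V., Prusa, D., & Voracek, V. (2023). Optimal strategies for reject option classifiers. *Journal of Machine Learning Research*, 24.

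Gelbhart, R., & El-Yaniv, R. (2019). The relationship between agnostic selective classification, active learning and the disagreement coefficient. *Journal of Machine Learning Research*, 20.

Goel, S., Hanneke, S., Moran, S., & Shetty, A. (2023). Adversarial resilience in sequential prediction via abstention. In *Proceedings of NeurIPS 2023*.

Hanneke, S. (2012). Activized learning: transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13, 1469–1587.

Hanneke, S. (2016). Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17.

Hanneke, S., Karbasi, A., Moran, S., & Velegkas, G. (2024). Universal rates for active learning. In *Proceedings of NeurIPS 2024*.

Hanneke, S., & Moran, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

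Kalan, M. M., Deng, Y., & Hamidi, S. (2026). Classification with abstention under class-conditional error constraints. arXiv:2609.22632.

Kechris, A. S. (1995). *Classical descriptive set theory*. New York: Springer.

Kivinen, J. (1995). Learning reliably and with one-sided error. *Mathematical Systems Theory*, 28, 141–172.

Mycielski, J. (1967). Algebraic independence and measure. *Fundamenta Mathematicae*, 61, 165–169.

Pietraszek, T. (2007). On the use of ROC analysis for the optimization of abstaining classifiers. *Machine Learning*, 68, 137–169.

Rivest, R. L., & Sloan, R. (1988). Learning complicated concepts reliably and usefully. In *Proceedings of AAAI 1988*.

Shekhar, S., Ghavamzadeh, M., & Javidi, T. (2019). Binary classification with bounded abstention rate. arXiv:1905.09561.

Talagrand, M. (1987). The Glivenko–Cantelli problem. *Annals of Probability*, 15, 837–870.

Talagrand, M. (1996). The Glivenko–Cantelli problem, ten years later. *Journal of Theoretical Probability*, 9, 371–384.

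van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, 155, 911–934.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264–280.
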